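# MARTINGALE PRICING MEASURES IN INCOMPLETE MARKETS VIA PROJECTION AND LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the fundamental theorem of asset pricing in the setting of King and Korf: finitely many assets and dates, essentially bounded prices and strategies, and an arbitrary probability space. Their theorem asserts that there is no *free lunch in the limit* exactly when an equivalent finitely additive martingale measure exists. One of these two implications is false, as follows from work of Henclová. We prove the other with a weaker hypothesis, no free lunch, which turns it into a true equivalence, and with a stronger conclusion, a countably additive measure with bounded density. This is the Dalang–Morton–Willinger theorem, and what is new is the proof. A nearest point in $L^2$ gives approximate martingale densities, and a linear regression makes them exact. No measurable selection theorem, random subsequence, closedness lemma or Kreps–Yan theorem is used. Two standard Hahn–Banach arguments then give the exact dual description of no free lunch in the limit and, under no free lunch, the attainment of the writer's price of a bounded claim by a finitely additive measure.

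**Keywords:** arbitrage pricing, martingale measures, finitely additive measures, Hilbert space projection, least squares

**AMS Classification:** 91G15, 60G42, 46N10

## 1. Introduction

The work of Harrison and Kreps [8] and Harrison and Pliska [9] made martingale measures the basic tool of arbitrage pricing. On a finite probability space, such a measure comes from a single separating hyperplane. Dalang, Morton and Willinger [3] showed that, with finitely many assets and dates, the absence of arbitrage yields an equivalent martingale measure on any probability space. The difficulty is that a finite-dimensional problem must now be solved for every history of the market, and the solution must depend measurably on that history.

Several ways of meeting this difficulty have been found. The original proof, and that of Jacod and Shiryaev [11], use measurable selection. Schachermayer [19] proved that the cone of claims dominated by trading gains is closed, and then applied the Kreps–Yan separation theorem. Kabanov and Kramkov [12] and Kabanov and Stricker [13] shortened this route; the latter obtain closedness from randomly indexed subsequences and a successive elimination of assets. Rogers [15] derived the measure from a measurably chosen optimizer of a conditional utility, and Edigarian and Rygiel [4] removed regular conditional distributions from his argument. Rokhlin [16] gave a proof through measurable set-valued mappings. The conditional one-period step is still regarded as the hard one: Coelho's recent formalization [2] leaves it as an assumption, citing the need for a measurable selection.

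King and Korf [14] approached the subject through stochastic programming duality between $L^\infty$ and its dual, for bounded prices and strategies. Their Theorem 7.2 equates *no free lunch in the limit* (NFLIL) with the existence of an equivalent finitely additive martingale measure. Their Theorem 7.3 shows that, under NFLIL, the writer's price of a bounded claim is a maximum over finitely additive martingale measures.

Theorem 7.2 cannot be proved as printed. Henclová [10] showed that NFLIL depends on the underlying probability through more than its null sets, whereas the existence of an equivalent martingale measure does not. It is the implication from the measure to NFLIL that fails. She also showed that the pricing results require only the absence of free lunches. The measures that do correspond to NFLIL are those bounded below by a positive multiple of the underlying probability. These were studied by Rokhlin and Schachermayer [18] and Rokhlin [17], and a closely related criterion is due to Berti, Pratelli and Rigo [1].

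Our aim is a short, self-contained proof of everything that is true in these two theorems. The equivalence can be repaired by keeping either of its sides, and we do both. In the setting of [14]:

- An equivalent finitely additive martingale measure exists if and only if there is no free lunch. It can then be chosen countably additive, with bounded density (Theorem 6.1).
- NFLIL holds if and only if some finitely additive martingale measure dominates a positive multiple of the underlying probability (Theorem 6.2).
- If there is no free lunch, the writer's price of a bounded claim is attained by a finitely additive martingale measure (Theorem 6.3).

The statements are known. The contribution is the proof of the first, which is the one that contains the measurability difficulty. We solve the one-period martingale equation only approximately, so that no set has to be proved closed and no optimal portfolio has to be found. The error is then removed by an explicit formula, which is automatically measurable.

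Both ingredients have precedents. Separating the origin from a set of reweighted means is the textbook argument when the initial information is trivial [5, Chapter 1]. Hilbert space methods and the projection that discards redundant portfolios appear in [19]. The correction is the least-squares adjustment of a discount factor used by Hansen and Jagannathan [7], and is akin to the minimal martingale measure of Föllmer and Schweizer [6]. Such an adjustment can destroy positivity. The point here is that, along a sequence of approximate solutions, it preserves positivity on events that are known at the start of the period and that together cover the space. We are not aware of an earlier proof along these lines. For the Hahn–Banach proofs of Theorems 6.2 and 6.3 we claim no novelty.

Section 2 describes the market and the writer's problem, and Section 3 states the three standard facts that we use. Section 4 contains the one-period argument. Section 5 defines free lunches and martingale measures, and gives a counterexample to the false implication. The three theorems are proved in Section 6.

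## 2. The Market and the Writer's Problem

Let $(\Xi,\mathcal F,P)$ be a probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T=\mathcal F$, where $\mathcal F_0$ is trivial. Relations between random variables hold $P$-almost surely. We write $E$ for expectation under $P$, $|\cdot|$ for the Euclidean norm, and $^*$ for transposition.

The *discounted prices* are vectors $Z_t=(Z_t^0,\dots,Z_t^J)\in L^\infty(\mathcal F_t;\mathbb R^{J+1})$, with *numeraire* $Z^0_t\equiv1$. A *trading strategy* is a sequence of portfolios $\theta_t\in L^\infty(\mathcal F_t;\mathbb R^{J+1})$, $t=0,\dots,T$. Put $\Delta Z_t:=Z_t-Z_{t-1}$ and $\Delta\theta_t:=\theta_t-\theta_{t-1}$. A strategy is *self-financing* if $Z_t\cdot\Delta\theta_t=0$ for $t=1,\dots,T$. Every strategy satisfies

$$Z_T\cdot\theta_T=Z_0\cdot\theta_0+\sum_{t=1}^T Z_t\cdot\Delta\theta_t+\sum_{t=1}^T\theta_{t-1}\cdot\Delta Z_t. \tag{1}$$

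The last sum is the *gain* of the strategy. The gains form a linear subspace $K$ of $L^\infty:=L^\infty(\mathcal F;\mathbb R)$.

The gain does not involve the numeraire holdings $\theta^0_0,\dots,\theta^0_T$. These can be chosen, one after another, to give $Z_0\cdot\theta_0$ and the $Z_t\cdot\Delta\theta_t$ any prescribed bounded adapted values. In particular, $K$ is the set of terminal wealths of self-financing strategies that start from zero.

A *contingent claim* is a sequence of payouts $F_t\in L^\infty(\mathcal F_t;\mathbb R)$, $t=1,\dots,T$, with total $F:=\sum_tF_t$. Let $\alpha\in\mathbb R$ be a floor on the writer's terminal wealth; in [14] it is the left endpoint of the domain of the utility function. The *writer's fair price* is the infimum in the problem

$$\begin{array}{ll}\text{Minimize}_{V,\theta}&V\\ \text{subject to}&Z_0\cdot\theta_0\le V,\\ &Z_t\cdot\Delta\theta_t\le-F_t,\quad t=1,\dots,T,\\ &Z_T\cdot\theta_T\ge\alpha.\end{array}$$

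By (1), a feasible $V$ satisfies $V+G\ge\alpha+F$ for some $G\in K$. Conversely, given such a $G$, choosing the numeraire holdings to make the first two constraints equalities shows that $V$ is feasible. The fair price is therefore

$$\alpha+\pi(F),\qquad\text{where}\quad \pi(Y):=\inf_{G\in K}\operatorname{ess\,sup}(Y-G),\quad Y\in L^\infty. \tag{2}$$

If there is no floor ($\alpha=-\infty$), every $V$ is feasible and the price is $-\infty$.

## 3. Projection and Duality

We use three standard facts. Only the first two are needed for Theorem 6.1.

*Nearest points.* A nonempty closed convex subset of a real Hilbert space has an element $h$ of least norm, and $\langle h,e\rangle\ge\|h\|^2$ for every $e$ in the set.

*Pseudoinverses.* For a real symmetric matrix $M$, let

$$M^+:=\lim_{k\to\infty}(M^2+I/k)^{-1}M.$$

Diagonalizing $M$ shows that the limit exists and that $I-MM^+$ is the orthogonal projection onto the kernel of $M$. The map $M\mapsto M^+$ is Borel, being a pointwise limit of continuous maps.

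*The Hahn–Banach theorem.* Let $p$ be a finite sublinear function on a real vector space. A linear functional that is defined on a subspace, and is at most $p$ there, extends to a linear functional that is at most $p$ everywhere.

## 4. Projection and Least Squares Applied to One Period

The following lemma is the whole of the difficulty.

**Lemma 4.1.** *Fix $t\ge1$, and let $X$ be an $\mathcal F_t$-measurable random vector in $\mathbb R^d$ with $|X|\le1$. Suppose that, for all $h\in L^\infty(\mathcal F_{t-1};\mathbb R^d)$,*

$$h\cdot X\ge0\ \text{ a.s.}\quad\Longrightarrow\quad h\cdot X=0\ \text{ a.s.} \tag{3}$$

*Then there is an $\mathcal F_t$-measurable $g$ with $0<g\le1$ and $E\{gX\mid\mathcal F_{t-1}\}=0$.*

**Proof.** We first solve the equation approximately. Let $h$ be the element of least norm in the closure of the convex set

$$\big\{E\{gX\mid\mathcal F_{t-1}\}\ :\ g\in L^\infty(\mathcal F_t;\mathbb R),\ g\ge1\big\}\subset L^2(\mathcal F_{t-1};\mathbb R^d).$$

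For every such $g$,

$$E\{g\,h\cdot X\}\ge E\{|h|^2\}. \tag{4}$$

Taking $g=1+k\mathbf 1_{\{h\cdot X<0\}}$ and letting $k\to\infty$ shows that $h\cdot X\ge0$. Then (3), applied to $h/(1+|h|)$, gives $h\cdot X=0$, and (4) gives $h=0$. Hence there are bounded $\mathcal F_t$-measurable $g_n\ge1$ with

$$e_n:=E\{g_nX\mid\mathcal F_{t-1}\}\to0$$

in $L^2$. After passing to an ordinary subsequence, the convergence is almost sure.

We now remove the error $e_n$. Define the $\mathcal F_{t-1}$-measurable quantities

$$M:=E\{XX^*\mid\mathcal F_{t-1}\},\qquad N:=I-MM^+,\qquad b_n:=M^+e_n.$$

Since $N$ is the orthogonal projection onto the kernel of $M$, we have $E\{|NX|^2\mid\mathcal F_{t-1}\}=\operatorname{tr}(NMN)=0$. Thus $NX=0$, so $Ne_n=E\{g_nNX\mid\mathcal F_{t-1}\}=0$, which says that $Mb_n=e_n$. Put

$$A_n:=\{|b_n|<1\}\in\mathcal F_{t-1},\qquad f_n:=\mathbf 1_{A_n}\,(g_n-b_n\cdot X).$$

Each $f_n$ is bounded, and it is strictly positive on $A_n$ because $g_n\ge1$ and $|X|\le1$. Moreover,

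$$E\{f_nX\mid\mathcal F_{t-1}\}=\mathbf 1_{A_n}(e_n-Mb_n)=0.$$

The matrix $M^+$ does not depend on $n$, so $b_n\to0$ almost surely, and the sets $A_n$ cover $\Xi$ up to a null set. The uniformly convergent series

$$g:=\sum_{n\ge1}2^{-n}\frac{f_n}{1+\|f_n\|_\infty}$$

therefore has the required properties. ◻

## 5. Free Lunches and Martingale Measures

The definitions below are those of [14], written in terms of the space $K$.

**Definition 5.1.** *A free lunch is a gain $G\in K$ with $G\ge0$ and $E\{G\}>0$. A free lunch in the limit is a sequence $G^\nu\in K$ such that $G^\nu\ge-\varepsilon^\nu$ for some constants $\varepsilon^\nu\to0$, and $\lim_\nu E\{G^\nu\}>0$. The market satisfies NFLIL if it has no free lunch in the limit.*

Constant sequences show that NFLIL excludes free lunches. If there is no free lunch, then

$$\operatorname{ess\,sup}G\ge0\quad\text{for all }G\in K, \tag{5}$$

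since otherwise $-G$ would be one.

Let $Q$ be a finitely additive probability on $\mathcal F$ that vanishes on $P$-null sets, written $Q\ll P$. Integrating simple functions and taking uniform limits defines a linear functional $E_Q$ on $L^\infty$ with $E_Q\le\operatorname{ess\,sup}$. Conversely, a linear functional $\ell\le\operatorname{ess\,sup}$ also satisfies $\ell\ge\operatorname{ess\,inf}$. It is therefore positive and continuous with $\ell(1)=1$, and it equals $E_Q$ for $Q(A):=\ell(\mathbf 1_A)$.

**Definition 5.2.** *A finitely additive martingale measure is a finitely additive probability $Q\ll P$ with $E_Q\{G\}=0$ for all $G\in K$. The set of these is denoted by $\mathcal Q$. Such a $Q$ is equivalent if it has the same null sets as $P$.*

For countably additive $Q$, this is the usual requirement that $Z$ be a $Q$-martingale. The next example, adapted from [18, Example 2], shows that an equivalent martingale measure does not guarantee NFLIL.

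**Example 5.3.** Let $\Xi=\{1,2,\dots\}\times\{+,-\}$, with $P\{(n,\pm)\}=2^{-n-1}$. Take $T=2$, with $n$ revealed at time 1 and the sign at time 2. There is one risky asset, with prices

$$Z_0^1=Z_1^1=1,\qquad Z_2^1(n,+)=2,\qquad Z_2^1(n,-)=1-4^{-n}.$$

An equivalent, countably additive martingale measure is given by

$$Q\{(n,+)\}=\frac{2^{-n}}{4^n+1},\qquad Q\{(n,-)\}=\frac{2^{-n}\,4^n}{4^n+1}.$$

Now buy $2^{\nu+1}$ shares at time 1 if $n=\nu$, and none otherwise. The gain satisfies $G^\nu\ge-2^{1-\nu}$ and $E\{G^\nu\}=1-4^{-\nu}\to1$. This is a free lunch in the limit.

The gap in [14] lies in the converse half of its Lemma 7.1, where the dual objective is not checked to be finite. For the linear utility used in its Theorem 7.2, finiteness requires the terminal multiplier to dominate $P$. After normalization, this is the lower bound in Theorem 6.2 below.

## 6. The Fundamental Theorem of Asset Pricing

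All three theorems concern the market of Section 2.

**Theorem 6.1.** *The following are equivalent.*

(a) *There is no free lunch.*

(b) *There is an equivalent finitely additive martingale measure.*

(c) *There is an equivalent countably additive martingale measure with bounded density.*

*In particular, NFLIL implies* (b) *and* (c).

**Proof.** Clearly (c) implies (b). Let $Q$ be as in (b), and let $G\in K$ be nonnegative. For every $k\ge1$ we have $Q(G\ge1/k)\le kE_Q\{G\}=0$, so $P(G\ge1/k)=0$. Hence $G=0$, and (a) holds.

Assume (a), and let $w_T:=(1+\sum_{t=0}^T|Z_t|)^{-1}$. Working backwards, we construct random variables $w_t$ with

$$0<w_t\le w_T,\qquad E\{w_t\Delta Z_s\mid\mathcal F_{s-1}\}=0\quad\text{for }t<s\le T. \tag{6}$$

For $t=T$ there is nothing to check. Given $w_t$ with $t\ge1$, put

$$X:=E\{w_t\Delta Z_t\mid\mathcal F_t\}=E\{w_t\mid\mathcal F_t\}\,\Delta Z_t.$$

Then $|X|\le1$. For bounded $\mathcal F_{t-1}$-measurable $h$, the variable $h\cdot X$ has the same sign as the gain $h\cdot\Delta Z_t$, so (a) gives (3). Take $g$ from Lemma 4.1 and set $w_{t-1}:=gw_t$. The equations with $s>t$ remain true because $g$ is $\mathcal F_{s-1}$-measurable. For $s=t$,

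$$E\{gw_t\Delta Z_t\mid\mathcal F_{t-1}\}=E\{gX\mid\mathcal F_{t-1}\}=0.$$

This completes the construction. By (6) with $t=0$, the density $w_0/E\{w_0\}$ defines a measure as in (c). ◻

The construction uses neither the boundedness of the prices nor the triviality of $\mathcal F_0$. It needs only that no $h\cdot\Delta Z_t$, with $h$ bounded and $\mathcal F_{t-1}$-measurable, is nonnegative and nonzero. The bound $w_0|Z_t|\le1$ makes the prices integrable under the new measure. So the same lines prove the existence assertion of [3] for arbitrary adapted prices of finitely many assets over finitely many dates.

The next theorem is the correct equivalence for NFLIL. It is essentially a case of [18, Corollary 1], and the mixture in the proof is that of [1, Theorem 3].

**Theorem 6.2.** *The market satisfies NFLIL if and only if there are $Q\in\mathcal Q$ and $\delta>0$ with $Q(A)\ge\delta P(A)$ for all $A\in\mathcal F$. Any such $Q$ is equivalent.*

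**Proof.** Such a $Q$ is plainly equivalent. If $G\in K$ and $G\ge-\varepsilon$, then

$$\delta E\{G+\varepsilon\}\le E_Q\{G+\varepsilon\}=\varepsilon,$$

which rules out a free lunch in the limit.

Conversely, assume NFLIL. There is a $c>0$ such that $E\{G\}\le c$ for all gains $G\ge-1$. Otherwise there would be gains $G^\nu\ge-1$ with $0<E\{G^\nu\}\to\infty$, and $G^\nu/E\{G^\nu\}$ would be a free lunch in the limit.

Let $G\in K$ and $r>\operatorname{ess\,sup}G$. Then $r>0$ by (5), and $-G/r\ge-1$, so $-E\{G\}\le cr$. Thus the linear functional $G\mapsto-E\{G\}/c$ is at most $\operatorname{ess\,sup}$ on $K$. By the Hahn–Banach theorem it extends to $E_R$ for some finitely additive probability $R\ll P$. Then $Q:=(P+cR)/(1+c)$ belongs to $\mathcal Q$, and $Q\ge P/(1+c)$. ◻

It remains to price the claim. The following is [14, Theorem 7.3] under the weaker hypothesis of [10].

**Theorem 6.3.** *Suppose there is no free lunch, as is the case under NFLIL. Then the writer's fair price of a bounded claim $(F_t)$ is*

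$$\max\Big\{\alpha+\sum_{t=1}^TE_Q\{F_t\}\ \Big|\ Q\in\mathcal Q\Big\}.$$

**Proof.** By (5), the function $\pi$ in (2) satisfies $\operatorname{ess\,inf}Y\le\pi(Y)\le\operatorname{ess\,sup}Y$. It is therefore finite, and it is sublinear because $K$ is a subspace. For $Q\in\mathcal Q$ and $G\in K$ we have $E_Q\{F\}=E_Q\{F-G\}\le\operatorname{ess\,sup}(F-G)$. Hence $E_Q\{F\}\le\pi(F)$.

Since $\pi(F)+\pi(-F)\ge\pi(0)=0$, the functional $sF\mapsto s\pi(F)$ is at most $\pi$ on the span of $F$. Extend it to a linear functional $\ell\le\pi$ on $L^\infty$. Then $\ell\le\operatorname{ess\,sup}$, so $\ell=E_Q$ for a finitely additive probability $Q\ll P$. For $G\in K$ we have $\pm\ell(G)\le\pi(\pm G)\le0$, so $Q\in\mathcal Q$. Finally $E_Q\{F\}=\pi(F)$, and the formula follows from (2). If $\alpha=-\infty$, both sides equal $-\infty$. ◻

The maximizing measure is only asserted to be absolutely continuous. Mixing it with an arbitrarily small multiple of the measure from Theorem 6.1 shows that the price is also the supremum over equivalent finitely additive martingale measures. Rokhlin [17, Theorem 4.1] has shown that the measure in Theorem 6.2 can be taken countably additive; we neither use nor reprove that refinement.

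## References

[1] P. Berti, L. Pratelli and P. Rigo. Finitely additive equivalent martingale measures. *Journal of Theoretical Probability*, 26:46–57, 2013. arXiv:1012.2811.

[2] R. Coelho. The fundamental theorem of asset pricing, formalized in Lean 4. arXiv:2606.28990, 2026.

[3] R.C. Dalang, A. Morton and W. Willinger. Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics and Stochastics Reports*, 29:185–201, 1990.

[4] A. Edigarian and A. Rygiel. An elementary proof of the Dalang–Morton–Willinger theorem. *Applicationes Mathematicae*, 34:383–388, 2007.

[5] H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time.* De Gruyter, Berlin, 2002.

[6] H. Föllmer and M. Schweizer. Hedging of contingent claims under incomplete information. In *Applied Stochastic Analysis*, pages 389–414. Gordon and Breach, 1991.

[7] L.P. Hansen and R. Jagannathan. Assessing specification errors in stochastic discount factor models. *Journal of Finance*, 52:557–590, 1997.

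[8] J.M. Harrison and D.M. Kreps. Martingales and arbitrage in multiperiod securities markets. *Journal of Economic Theory*, 20:381–408, 1979.

[9] J.M. Harrison and S.R. Pliska. Martingales and stochastic integrals in the theory of continuous trading. *Stochastic Processes and their Applications*, 11:215–260, 1981.

[10] A. Henclová. Notes on free lunch in the limit and pricing by conjugate duality theory. *Kybernetika*, 42:57–76, 2006.

[11] J. Jacod and A.N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. *Finance and Stochastics*, 2:259–273, 1998.

[12] Yu.M. Kabanov and D.O. Kramkov. No-arbitrage and equivalent martingale measures: an elementary proof of the Harrison–Pliska theorem. *Theory of Probability and its Applications*, 39:523–527, 1994.

[13] Yu.M. Kabanov and Ch. Stricker. A teachers' note on no-arbitrage criteria. In *Séminaire de Probabilités XXXV*, Lecture Notes in Mathematics 1755, pages 149–152. Springer, 2001.

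[14] A. King and L. Korf. Martingale pricing measures in incomplete markets via stochastic programming duality in the dual of $L^\infty$. *Stochastic Programming E-Print Series*, 2001-13, 2001.

[15] L.C.G. Rogers. Equivalent martingale measures and no-arbitrage. *Stochastics and Stochastics Reports*, 51:41–49, 1994.

[16] D.B. Rokhlin. A proof of the Dalang–Morton–Willinger theorem. arXiv:0804.3308, 2008.

[17] D.B. Rokhlin. Lower bounds of martingale measure densities in the Dalang–Morton–Willinger theorem. arXiv:0804.1761, 2008.

[18] D.B. Rokhlin and W. Schachermayer. A note on lower bounds of martingale measure densities. *Illinois Journal of Mathematics*, 50:815–824, 2006.

[19] W. Schachermayer. A Hilbert space proof of the fundamental theorem of asset pricing in finite discrete time. *Insurance: Mathematics and Economics*, 11:249–257, 1992.
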